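# Locating the Centre of a Typical Ball of Strings with Few Correction Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a correction query, a string is submitted to an Oracle, who accepts it or returns one of the nearest strings of the target language. Becerra-Bonache, de la Higuera, Janodet and Tantini showed that an edit-distance ball of radius $r$, whose centre has length $n$, can be identified with $O(n+r)$ such queries. We ask how much of the centre can be known if the Oracle stops much earlier. Fix an alphabet of at least 2 letters and let $r$ be polynomial in $n$. For almost every centre and any $\tau\ge1$, our randomised polynomial-time algorithm asks $\tau\cdot\mathrm{polylog}\,n$ queries and, with high probability, recovers all but $r/\tau$ letters, however ties are broken. No letter is missing once $\tau\ge\min(n,\sqrt r)$. Over 2 letters, we prove that both this trade-off and this threshold are optimal, up to factors polylogarithmic in $n$ and the trivial error bound $n$.

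**Keywords:** Query Learning, Correction Queries, Edit Distance, Balls of Strings, Approximate Identification.

## 1 Introduction

Suppose that an expert agrees to correct your spelling, but warns you that she will leave after twenty words. Which words should you show her? And how much will you know when she has gone? Your position is delicate: a badly spelt word often has many equally good corrections, and she may always pick the least instructive one.

Becerra-Bonache, de la Higuera, Janodet and Tantini [1,2] studied such corrections when the target language is a ball for the edit distance. Over a fixed alphabet, they identify a ball of radius $r$, whose centre has length $n$, with $O(n+r)$ queries. They also remark that a human Oracle soon gets tired. Their experiments on random centres therefore count the queries, and find linearly many. Other experiments, with an inexact Oracle, measure how far the learnt centre is from the true one. We bring these 2 quantities together, for an exact Oracle: *how close to the centre can one get with $T$ corrections?*

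One query yields a string within distance $r$ of the centre. We show that, for a random binary centre and up to polylogarithmic factors, the best distance achievable with $T$ queries is
$$\min(n,\ r/T).$$
This holds until $T$ approaches $\min(n,\sqrt r)$, where the distance drops to 0. Take $r=n$, so that the ball contains every string of length at most $n$. Polylogarithmically many corrections then reveal 99% of the centre, whereas the last letters cost about $\sqrt n$ corrections. Our algorithm works over any fixed alphabet of at least 2 letters. Our lower bound matches it over 2 letters only.

We know of no earlier work on this trade-off. The closest studies, besides [1,2], concern an Oracle that returns only the distance to a hidden string. Hu et al. [3,4] recover that string with $O(n)$ queries, and show that $\Omega(n/\log n)$ are needed. A correction is thus worth much more than a distance, even when an adversary chooses it.

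Several of our tools come from elsewhere. The lower bound rests on the small-subword theorem of Karandikar and Schnoebelen [5]. Strings whose optimal alignment selects one candidate among many are familiar from hardness proofs [6], although there one designs both strings, and here one of them is unknown. Our decoder borrows the repeated reduction of a residual error from sparse recovery [7], recursion on random halves from [8], and denoising by projection on a convex hull from [9].

Sect. 2 explains what a correction says about an alignment. We prove the lower bound in Sect. 3. In Sect. 4, we build queries that shorten many lists of guesses at once, and in Sect. 5 we turn these lists into letters of the centre. Sect. 6 concludes.

## 2 On Balls, Corrections and Patterns

Let $\Sigma$ be a fixed alphabet of $q\ge2$ letters. Constants may depend on $q$, and logarithms are in base 2. We write $|w|_a$ for the number of $a$'s in $w$, and $d$ for the edit distance with unit costs. The target is the ball $B_r(o)=\{w: d(o,w)\le r\}$, and $n=|o|$.

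When the Learner (he) submits a string $m$, the Oracle (she) answers YES if $m\in B_r(o)$. Otherwise she returns a *correction*, that is, any string of the ball nearest to $m$. Her choice may depend on the target and on the whole past, but not on the Learner's future coin tosses. We need 2 known facts.

**Proposition 1 ([1,2]).** *The corrections of $m\notin B_r(o)$ are the strings $z$ such that $d(o,z)=r$ and $d(z,m)=d(o,m)-r$. Moreover, $n$ and $r$ can be computed with $O(\log(n+r+2))$ queries, in time polynomial in $n+r$.*

So we regard $n$ and $r$ as known. Given a factorisation $m=m_1\cdots m_t$, a *placement* of it on $u$ is a factorisation $u=u_1\cdots u_t$, where factors may be empty. Cutting an optimal alignment shows that $d(u,m)$ is the minimum of $\sum_i d(u_i,m_i)$ over all placements. When $u$ is known, dynamic programming finds an optimal one.

Now fix a letter $a$, which will act as a wildcard. We say that $x$ *fits* $u$ if $u$ is obtained from $x$ by replacing each $a$ with an arbitrary letter or with nothing. Let
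$$\mathrm{loss}(u,x)=d(u,x)-|x|_a+|u|_a .$$
An edit operation creates at most one $a$. Hence the loss is non-negative, and it is 0 iff $x$ fits $u$. Deleting from $u$ a letter other than $a$ changes the loss by at most 1. E.g., $baab$ fits $bb$, $bab$ and $bbbb$, and has loss 1 on $babab$. Letter counts are additive, so a placement is optimal iff it minimises the sum of the losses.

Put $A=a^{n+r+1}$. This string fits every factor of $o$. A query $m$ that contains $A$ is too long to be in the ball, so its correction gives $d(o,m)$ by Prop. 1. In particular, the query $A$ gives $|o|_a$. The Learner can therefore tell whether such a query $m$ fits $o$. He also learns something about an optimal placement:

**Lemma 1.** *Let $m=m_1\cdots m_t$, where some factors equal $A$. Let $z$ be a correction of $m$, and $z_1\cdots z_t$ an optimal placement on $z$. There are an optimal placement $u_1\cdots u_t$ on $o$ and integers $r_i\ge0$ with sum $r$ such that*
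$$|u_i|\le|z_i|\le|u_i|+r_i\quad\text{whenever } m_i=A.$$

*Proof.* Place $z_1\cdots z_t$ optimally on $o=u_1\cdots u_t$, and let $r_i=d(u_i,z_i)$. By Prop. 1, $\sum r_i=r$ and
$$d(o,m)\le\sum d(u_i,m_i)\le\sum\big(r_i+d(z_i,m_i)\big)=d(o,m).$$
So the placement is optimal, and every triangle inequality used is an equality. If $m_i=A$, then $A$ fits $u_i$ and $z_i$, whence $r_i=d(u_i,A)-d(z_i,A)=|z_i|_a-|u_i|_a$. Thus $z_i$ fits $u_i$, and $|u_i|\le|z_i|$. The other inequality holds because $d(u_i,z_i)=r_i$. ∎

## 3 Hiding the Centre from a Few Queries

We begin with the Oracle's side. The small-subword theorem [5, Theo. 3.7 and Eq. (3.12)] states that every $x\in\Sigma^*$ has a subsequence of length less than $(\ell/q+2)^q$ that has the same subsequences of length at most $\ell$ as $x$. Fix one and call it $x^{[\ell]}$. For $\ell\ge4$, its length is at most $\ell^q$.

**Proposition 2.** *If $|u|\le\ell$, then $d(u,x)=d(u,x^{[\ell]})+|x|-|x^{[\ell]}|$.*

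*Proof.* The triangle inequality gives $\le$. Conversely, take an optimal alignment of $u$ with $x$ and remove the inserted letters from $x$. We get $x_0$ with $|x_0|\le\ell$ and $d(u,x)\ge d(u,x_0)+|x|-|x_0|$. As $x_0$ is a subsequence of $x^{[\ell]}$, we also have $d(u,x^{[\ell]})\le d(u,x_0)+|x^{[\ell]}|-|x_0|$. The result follows. ∎

In other words, all the short strings have shortest paths to $x$ through one common point. The Oracle can exploit this on many blocks of the centre at once.

**Theorem 1.** *There is $\varepsilon>0$, depending only on $q$, with the following property. Let $n\ge4$, $T\ge1$ and $\ell=\lceil4(q+3)T\log n\rceil$, and assume that $\ell\le n$ and $\ell^q\le r$. Draw $o$ uniformly in $\Sigma^n$. There is an Oracle against which any Learner asking $T$ queries returns a string within distance*
$$\varepsilon\cdot\min(n,\ r/\ell^{q-1})$$
*of $o$ with probability at most $n^{-10}$. The Learner may be randomised, know $n$ and $r$, and use unlimited time and query length.*

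*Proof.* Let $B=\lfloor\min(n/\ell,r/\ell^q)\rfloor\ge1$ and $h=B\ell$, so that $\min(n,r/\ell^{q-1})\le2h$. Write $o=uv$ with $u=u_1\cdots u_B$ and $|u_i|=\ell$. We give $v$ to the Learner.

*The Oracle.* Given $m\notin B_r(o)$, she chooses a factorisation $m^{[n]}=m_1\cdots m_Bm'$ such that
$$d(o,m^{[n]})=\sum_i d(u_i,m_i)+d(v,m').$$
Let $x=m_1^{[\ell]}\cdots m_B^{[\ell]}$ and $\delta=\sum_i d(u_i,m_i^{[\ell]})$. Then $d(o,xv)\le\delta\le B\ell^q\le r$.

Consider the derivation that goes from $xv$ to $m_1\cdots m_Bv$ by insertions, then to $m^{[n]}$ in $d(v,m')$ steps, then to $m$ by insertions. She selects it by a fixed rule from $m$, $v$ and the factorisation. By Prop. 2, its length is $d(o,m)-\delta$. She returns the string reached after $r-\delta$ steps. This string is within $r$ of $o$ and within $d(o,m)-r$ of $m$, so it is a correction.

*Counting.* For fixed $m$ and $v$, her correction is determined by the $B$ cuts and by $\delta$, and $\big|\delta-|x|\big|\le n$. Including YES, she has at most $1+(2n+1)(n^q+1)^B\le n^{(q+3)B}$ possible answers. Once $v$ and the Learner's coins are fixed, he thus has at most $n^{(q+3)BT}\le2^{h/4}$ possible outputs.

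If one output is within $2\varepsilon h$ of both $uv$ and $u'v$, then $d(u,u')=d(uv,u'v)\le4\varepsilon h$. Counting edit scripts, there are at most $\sum_{j\le4\varepsilon h}\binom{2h}{j}(2q+1)^j$ such strings $u'$ for a given $u$. This is at most $2^{h/4}$ when $\varepsilon$ is small enough. So the probability of success is at most $2^{h/2}/q^h\le2^{-h/2}\le n^{-10}$. ∎

## 4 Sieving Guesses using Corrections

We now take the Learner's side, and assume that $n$ is large. By Lemma 1, the Oracle cannot hide the fact that a factor $A$ covers a long part of $o$. She can only make other factors $A$ look long too, and she pays for each such decoy out of her budget $r$. We shall build queries in which the long factor points to a correct guess.

For every letter $b$, fix a wildcard $a\ne b$. Queries about the positions of the $b$'s are written over $\{a,b\}$.

### 4.1 Patterns that Fit in Three Places

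Cut $o$ into consecutive *tiles* of length $\theta$, plus a shorter remainder. A *fit* of $x$ is an occurrence in $o$ of a factor that $x$ fits.

**Lemma 2.** *There are $\theta=O(\log n)$ and a polynomial-time rule that maps a letter $b$ and the contents of any 1, 2 or 3 tiles to a string over $\{a,b\}$, their* key, *with the following property. For all but a fraction $O(n^{-2})$ of the centres $o\in\Sigma^n$, every key contains $b$, has a fit in each of its tiles, and has all its fits inside these tiles.*

*Proof.* Let $\ell$ be a large constant, $D=\ell\lfloor q^{\ell-4}/(768\ell)\rfloor$, $h=\lceil6\log n\rceil$ and $\theta=7Dh$. The *core* of a tile is its middle seventh. We cut it into $h$ blocks of length $D$, and each block into cells of length $\ell$. Let $V$ be the set of the strings of $\{a,b\}^\ell$ with exactly four $a$'s.

Given the tiles, let $w_i$ be the first string of $V$ that appears as a cell in the $i$th block of each of their cores. If there is none, $w_i$ is empty. The key is
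$$w_1a^{2D}w_2a^{2D}\cdots w_ha^{2D}.$$
It has a fit in each core, since cells of blocks $i<j$ are at most $2D(j-i)$ apart. Its length is at most $3Dh$, so a fit that meets a core lies in the corresponding tile. Now let $o$ be uniformly random.

*Claim 1: with probability at least $1-2^{-h}$, the number $h'$ of nonempty $w_i$ is at least $h/2$.* A given string of $V$ is a cell of a given block with probability $\pi=1-(1-q^{-\ell})^{D/\ell}=\Theta(1/\ell)$. For distinct strings these events are negatively correlated, because $1-2q^{-\ell}\le(1-q^{-\ell})^2$. The blocks are independent, so the number of candidates for $w_i$ has variance at most its mean. This mean is at least $\binom\ell4\pi^3$, which exceeds 16 for large $\ell$. By Chebyshev's inequality, $w_i$ is empty with probability at most $1/16$, independently for each $i$. So half of them are empty with probability at most $2^h16^{-h/2}=2^{-h}$.

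*Claim 2: given cores with $h'\ge h/2$, some fit avoids these cores with probability at most $n2^{-h}$.* Fix the position where the first nonempty $w_i$ starts. The positions of all the $b$'s are then determined by:

- which $a$'s of the $w_i$ are erased, for which there are $16^{h'}$ choices;
- the gap between successive nonempty $w_i$ and $w_j$, for which there are at most $3D(j-i)\le3D\,2^{j-i}$ choices.

A choice that avoids the cores finds $b$ at all these positions with probability at most $q^{-(\ell-4)h'}$. The total is at most $2^h(48Dq^{4-\ell})^{h'}\le2^h16^{-h/2}=2^{-h}$ per starting position.

A union bound over the $O(n^3)$ keys ends the proof. ∎

We call these centres *typical*, and assume from now on that $o$ is typical. Notice that every tile then contains every letter.

### 4.2 Checking One Guess

Prefixes are easy to read, in a manner close to [4]. Let $x$ be a known prefix of $o$ in which every letter other than $b$ is replaced by $a$. Then $xbA$ fits $o$ iff the next letter is $b$, as one sees by counting the $b$'s. So any prefix, of any centre, can be read with $O(1)$ queries per letter.

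For a set $P$ of positions $p_1<\dots<p_j$, let
$$\mathrm{comb}(P)=b\,a^{p_2-p_1-1}\,b\cdots a^{p_j-p_{j-1}-1}\,b .$$
A fit of this string that starts at or before $p_1$ and ends at or after $p_j$ erases no $a$. Hence such a fit exists iff all the positions of $P$ carry $b$.

**Lemma 3.** *Suppose that the first tile is known, and that a letter has been guessed for each position of a set $I$ beyond that tile. With $O(k\log n)$ queries, $k\ge1$, the Learner either finds and corrects all the wrong guesses, if there are at most $k$, or learns that there are more.*

*Proof.* Let $\alpha$ be the key of the first tile. Given $P\subseteq I$, let $\gamma$ be the least number of letters between a fit of $\alpha$ and $p_1$. Then $A\,\alpha\,a^\gamma\,\mathrm{comb}(P)\,a^{n-p_j}$ fits $o$ iff all of $P$ carries $b$. With one such query per letter, the Learner checks whether a subset of $I$ contains a wrong guess. Binary search finds one in $O(\log n)$ queries, and $O(1)$ more correct it. He stops after $k+1$ wrong guesses. ∎

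### 4.3 Shortening Many Lists at Once

Let $L=\lceil C\log n\rceil$ for a large constant $C$, and $k=L^{10}$. We group the tiles into *pages* of $k+8$ tiles, numbered from 0 within each page. A page has length $g=(k+8)\theta=O(L^{11})$. Fewer than $g$ letters remain after the last page.

**Definition 1.** Let $\Delta$ be a multiple of $g$, and consider the pages whose offset in $o$ is a multiple of $\Delta$. A *scaffold of step $\Delta$* is a set of such pages, including the first, whose contents are known. They are its *anchors*. Its *defect* is $\Delta$ times the number of such pages that are not anchors.

A *slot* runs from the start of an anchor to the start of the next one, or to the end of the last page. Every slot but the last has length at least $\Delta$. The amounts by which slots exceed $\Delta$ add up to at most the defect.

Number the slots from 0. A *window of size $s$* consists of $s$ consecutive slots, starting at a multiple of $s$, with at least $2s$ further slots on each side. These $5s$ slots form its *frame*.

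Let some positions, called *sites*, be chosen outside the anchors, at most one per slot. Fix a letter $b$. A *test* for a window is a nonempty set of at most $k$ of its sites. It is *true* if they all carry $b$.

**Lemma 4 (Sieve).** *Consider a scaffold of step $\Delta$ and defect at most $r$, and let $s\ge2$ and $F\ge10$. For each window of size $s$, let a list of fewer than $s$ tests be given. With 5 queries and polynomial time, the Learner extracts a sublist of each list in such a way that:*

1. *if a list contains a true test, so does its sublist;*
2. *at most $20r/(Fs\Delta)$ sublists have more than $F$ tests.*

*Proof.* Each query treats every fifth window, so that the frames are disjoint. Empty lists are ignored.

Consider a window with tests $P_1,\dots,P_t$. Its frame has 5 groups of $s$ slots, and the window is the third. For $i\le t+1$, the *left page $i$* and the *right page $i$* are the $i$th anchors of the first and fifth groups. The 2 *middle pages* are the first anchors of the third and fourth groups.

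*One string per test.* Let $j=|P_i|$. We take 4 keys, each for the 3 tiles in its row:

| Key | Left page $i$ | Middle pages | Right page $i$ |
|---|---|---|---|
| $\alpha_0$ | tile 1 | tile 0 of the first | tile 1 |
| $\alpha_1$ | tile 5 | tile 1 of the first | tile 2 |
| $\alpha_2$ | tile $j+6$ | tile $k+6$ of the second | tile $j+3$ |
| $\alpha_3$ | tile $j+7$ | tile $k+7$ of the second | tile $j+7$ |

The Learner knows all their fits. He computes the least numbers of letters:

- $\gamma_1$, between fits of $\alpha_0$ and $\alpha_1$ in the left page;
- $\gamma_2$, between a middle fit of $\alpha_1$ and the first site of $P_i$;
- $\gamma_3$, between the last site of $P_i$ and a middle fit of $\alpha_2$;
- $\gamma_4$, between fits of $\alpha_2$ and $\alpha_3$ in the right page.

Then he sets
$$X_i=\alpha_0\,a^{\gamma_1-1}\,\alpha_1\,a^{\gamma_2}\,\mathrm{comb}(P_i)\,a^{\gamma_3}\,\alpha_2\,a^{\gamma_4-1}\,\alpha_3 .$$
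We have $3\theta\le\gamma_1,\gamma_4\le5\theta$. The 4 displayed runs of $a$'s have length at least $2\theta$. So do those of the comb, since any 2 sites are separated by an anchor. Each of these runs can therefore bridge a gap lying within 2 adjacent tiles.

*Claim 1: $X_i$ has a fit iff $P_i$ is true, and every fit runs from the first middle page to the second.* In a fit, $\alpha_0$ and $\alpha_1$ are less than $5\theta$ apart. Their 3 possible pages are separated by whole pages, so they lie in the same one. By the choice of $\gamma_1$, it is not the left page. Likewise, $\alpha_2$ and $\alpha_3$ lie in one page, which is not the right page. As $\alpha_1$ precedes $\alpha_2$, all 4 keys are in the middle pages. By the choice of $\gamma_2$ and $\gamma_3$, the comb then spans $P_i$, so $P_i$ is true. Conversely, if $P_i$ is true, the fits that realise $\gamma_2$ and $\gamma_3$ extend to a fit of $X_i$.

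*Claim 2: the left page $i$ and the right page $i$ each contain, after tile 0, a factor on which $X_i$ has loss at most 1.* In the left page, take fits of $\alpha_0$ and $\alpha_1$ that realise $\gamma_1$, and delete one $b$ between them. Send the $j$ letters $b$ of the comb to $b$'s of tiles $6,\dots,j+5$, and take any fits of $\alpha_2$ and $\alpha_3$ in this page. After this single deletion, $X_i$ fits the factor. The right page is symmetric.

*The query.* Let $\mu_i$ be the key of tile 0 of the left page $i$ and tile 0 of the right page $i$. The string of the window is
$$G=\mu_1AX_1A\,\mu_2AX_2A\cdots\mu_tAX_tA\,\mu_{t+1}.$$
The factor $A$ between $\mu_i$ and $X_i$ is called *gate $i$*. The query is $AG_1AG_2\cdots A$, with the windows taken from left to right. We factorise it into its factors $A$, $\mu_i$ and $X_i$.

By Claim 1, at most one $X_i$ of $G$ has loss 0 in any placement. So the loss of $G$ is at least $t-1$ if some test is true, and at least $t$ otherwise. By Claim 2, this bound is reached inside the frame. Indeed, if $P_i$ is true, put $X_i$ in the middle, the earlier $\mu$'s and $X$'s in their left pages, and the later ones in their right pages. If no test is true, put them all on the left.

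The frames are disjoint, so these bounds are reached simultaneously. Hence every optimal placement of the query on $o$ reaches each of them. This has 2 consequences.

- Every $\mu_i$ has loss 0. So the gates of $G$ cover disjoint parts of its frame.
- If some test is true, then some $X_i$ has loss 0, and $P_i$ is true. Its $\mu_i$ must be on the left, so gate $i$ covers the second group, whose length is at least $s\Delta$.

*The answer.* The Learner places the query optimally on its correction. He keeps $P_i$ iff gate $i$ receives at least $s\Delta$ letters. Lemma 1 gives the first assertion.

Suppose that he keeps more than $F$ tests of a window. By Lemma 1, the length of its frame, plus the numbers $r_i$ attached to its gates, exceeds $Fs\Delta$. So these $r_i$ and the excess lengths of its slots add up to more than $(F-5)s\Delta\ge Fs\Delta/2$. Over all the frames of one query, they add up to at most $2r$. There are thus at most $4r/(Fs\Delta)$ such windows per query. ∎

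## 5 Locating the Centre on a Budget

### 5.1 From Short Lists to Letters

A sieve does not say which of the remaining tests is true. Yet we need exact letters, because they will serve as anchors later. We obtain them by guessing all the sites and repeatedly halving the number of wrong guesses.

**Lemma 5.** *Consider a scaffold of step $\Delta$ and defect at most $r$, an integer $F\ge10$, and sites whose slot numbers are all congruent modulo $2F$. With $O(L^{14})$ queries and polynomial time, and with probability at least $1-n^{-4}$, the Learner gives up at most $10L^{14}r/(F^2\Delta)$ sites and reads all the others correctly. If $F^2>10r$, he gives up none.*

*Proof.* We use the windows of sizes $2F,4F,8F,\dots$ A window of size $s$ has at most $s/(2F)$ sites, and if $s>2F$, its halves are windows. There are $O(1)$ maximal windows of each size $s$, since they lie within $O(s)$ slots of an end. At most 5 sites belong to no window, and Lemma 3 reads them. We may assume $F\le n$, as otherwise there is no window.

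Let $U$ be the set of the other sites, with arbitrary guesses. We describe a *round*, which gives up some sites and halves the number of wrong guesses. After $L$ rounds, no wrong guess remains.

Let $E\subseteq U$ be the unknown set of wrongly guessed sites, and $E^b$ the set of those that really carry $b$.

**Algorithm 1** COLLECT_LISTS

1. Set $I_0=U$ and $i=0$.
2. Apply Lemma 3 to $I_i$, without changing the guesses. If $|E\cap I_i|\le k$, record these sites and their letters, set $i^*=i$ and stop.
3. For each letter $b$ and each size, treat all the windows $W$ of that size in parallel. Start with $J_0=\{\emptyset\}$. For $j=1,\dots,k$:
   - form the tests $P\cup\{p\}$, where $P\in J_{j-1}$ and $p\in(I_i\cap W)\setminus P$ is not guessed to be $b$;
   - sieve them to get $J_j$;
   - if $|J_j|>F$, declare $W$ *blocked* for $(i,b)$ and stop treating it.

   For each unblocked window, set $\mathcal L_i^b(W)=J_0\cup\dots\cup J_k$.
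4. Only now, draw $I_{i+1}$ by keeping each site of $I_i$ independently with probability $1/2$. Increase $i$ and go to step 2.

Each sieve receives at most $F\cdot s/(2F)<s$ tests per window, as required. By induction, for an unblocked window, $J_j$ contains a $j$-element subset of $E^b\cap I_i\cap W$ whenever there is one. Therefore
$$W\text{ unblocked and }|E^b\cap I_i\cap W|\le k\quad\Longrightarrow\quad E^b\cap I_i\cap W\in\mathcal L^b_i(W).\tag{1}$$

*The samples.* For a set $S\subseteq I_i$ determined before step 4, Hoeffding's inequality gives
$$\big|\,|S|-2|S\cap I_{i+1}|\,\big|\le\sqrt{L|S|}\tag{2}$$
except with probability $2e^{-L/2}$. We require (2) for $E\cap I_i$, for all the sets $E^b\cap I_i\cap W$, and for all the sets $P\cap P'$ with $P,P'$ in the same list. Over $L$ rounds and $L$ values of $i$, these are at most $n^4$ sets. For $C\ge20$, they all satisfy (2) with probability at least $1-n^{-4}$, and we assume that they do.

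Let $\nu_i=|E\cap I_i|$. For $i<i^*$ we have $\nu_i>k$, so
$$\nu_{i+1}\le(1+1/L)\,\nu_i/2.\tag{3}$$
In particular $i^*\le2\log n$. The Learner aborts if this bound is exceeded.

*Decoding.* This stage uses no query. Fix $b$, and let $y_i$ be the indicator vector of $E^b\cap I_i$. For $i=i^*,\dots,0$, we compute a family $\Pi_i$ of disjoint windows and, on their sites, an estimate $x_i$ of $y_i$ with entries in $[0,1]$. Norms are Euclidean, and a subscript $W$ restricts them to $W$.

We start with the maximal windows and with $x_{i^*}=y_{i^*}$, which is known. To go from $i+1$ to $i$:

- Bisect the windows of $\Pi_{i+1}$ as long as $\|x_{i+1}\|_W^2>L^8$. This stops at size $2F$ at the latest.
- Give up the resulting windows that are blocked for $(i,b)$. The others form $\Pi_i$.
- For $W\in\Pi_i$, let $K$ be the convex hull of the indicator vectors of $\mathcal L_i^b(W)$. On $W$, let $x_i$ be a point of $K$ whose restriction to $I_{i+1}$ is nearest to $x_{i+1}$.

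The last step is a convex quadratic programme, solvable in polynomial time [10]. We round its solution down to multiples of $n^{-2}$, which adds at most 1 to the squared error on $W$.

*Claim: for every $W\in\Pi_i$,*
$$\|x_i-y_i\|_W^2\le\big(2+O(1/L)\big)\,\|x_{i+1}-y_{i+1}\|_W^2+5L^{6}.\tag{4}$$
Here and in the rest of the decoding, the constants do not depend on $C$.

We work on $W$, before rounding, and write $v'$ for the restriction of $v$ to $I_{i+1}$. By (2) and bilinearity, $|\langle u,v\rangle-2\langle u',v'\rangle|\le\sqrt{Lk}\le L^6$ for all $u,v\in K$. Moreover, $x_i'$ is the projection of $x_{i+1}$ on the convex set $K'$. So it is at least as close as $x_{i+1}$ to every point of $K'$.

Let $w=\|y_i\|^2$. If $w\le k$, then $y_i\in K$ by (1), and $y_i'=y_{i+1}$. Hence
$$\|x_i-y_i\|^2\le2\|x_i'-y_{i+1}\|^2+4L^6\le2\|x_{i+1}-y_{i+1}\|^2+4L^6 .$$
Now suppose that $w>k=L^{10}$. As $0\in K$, we have $\|x_i'\|^2\le\|x_{i+1}\|^2\le L^8$, so $\|x_i\|^2\le3L^8$. Both $x_i$ and $y_i$ are non-negative, so $\|x_i-y_i\|^2\le w+3L^8\le(1+3/L^2)w$. On the other hand, (2) gives
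$$\|x_{i+1}-y_{i+1}\|\ge\sqrt{(w-\sqrt{Lw})/2}-L^4\ge\big(1-O(1/L)\big)\sqrt{w/2}.$$
This proves (4) in both cases.

*The total error.* Let $e_i=\sum_{W\in\Pi_i}\|x_i-y_i\|_W^2$, so that $e_{i^*}=0$. Let $i<i^*$, and assume that $e_j\le\eta\nu_j$ for all $j>i$, where $\eta\le1$. Then $\|x_j\|^2\le4\nu_j$ for these $j$.

Windows of equal size are disjoint, so $x_j$ causes at most $4\nu_j\log n/L^8$ bisections. By (3), $\sum_{j>i}\nu_j\le2\nu_i$. As $\nu_i>k$ and there are $O(\log n)$ maximal windows, we get $|\Pi_i|=O(\nu_i/L^7)$. Summing (4) and using (3) yields
$$e_i\le\big(\eta+O(1/L)\big)\,\nu_i .$$
There are at most $2\log n$ steps, so $\eta$ stays below $O(1/C)$. For $C$ large enough, we obtain $e_0\le|E|/(8q)$.

*End of the round.* The Learner decodes for every $b$, and removes from $U$ all the sites given up. He changes the guess at a site to $b$ if the estimate for $b$ exceeds $1/2$ there, breaking conflicts arbitrarily. A guess can now be wrong only where one of the $q$ estimates is off by at least $1/2$. So at most $4q\cdot|E|/(8q)=|E|/2$ guesses are wrong.

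*The cost.* There are at most $L$ rounds, $L$ values of $i$, $L$ letters and $L$ sizes, hence at most $L^4k=L^{14}$ sieves. The calls to Lemma 3 cost $O(L^{13})$ queries. By Lemma 4, one sieve blocks at most $20r/(Fs\Delta)$ windows, which contain at most $10r/(F^2\Delta)$ sites. If $F^2>10r$, it blocks none, since $s\ge2F$. ∎

### 5.2 Refining the Scaffold

The Learner starts with one anchor. In each phase, he uses the known anchors to read the pages halfway between them.

**Algorithm 2** LOCATE_CENTRE

**Require:** an integer $\tau\ge1$
**Ensure:** the centre, with some letters left blank

1. Compute $n$ and $r$. If $\tau\ge n$, or if $n$ is below a suitable constant, read $o$ letter by letter (Sect. 4.2) and return it.
2. Read the first page and the letters after the last page (Sect. 4.2). The first page is the only anchor.
3. Set $F=20gL^{15}\tau$. Let $\Delta$ be the least number $2^ig\ge n$.
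4. While $\Delta>g$:
   - the *targets* are the pages that start $\Delta/2$ letters after the start of an anchor;
   - split their positions into at most $2gF$ sets of sites, according to the offset in the page and the slot number modulo $2F$;
   - apply Lemma 5 to each set;
   - add the completely read targets to the anchors, and halve $\Delta$.
5. Return the anchors and the final letters, leaving the other pages blank.

**Theorem 2.** *Fix an alphabet of at least 2 letters and a polynomial $p$. For all but a fraction $O(n^{-2})$ of the centres $o\in\Sigma^n$, the following holds for every $r\le p(n)$, every integer $\tau\ge1$ and every Oracle. Algo. 2 runs in polynomial time and asks $O(\tau\log^{52}n)$ correction queries. With probability at least $1-1/n$, it returns $o$ with at most $r/\tau$ letters left blank, and with none if $\tau\ge\min(n,\sqrt r)$.*

*Proof.* Let $o$ be typical, and suppose that the algorithm passes step 1. There are at most $L$ phases, hence at most $2gFL\le n^2$ calls to Lemma 5. They cost $O(gFL^{15})=O(\tau L^{52})$ queries, which dominates steps 1 and 2. The probability that one of them fails is at most $1/n$. Suppose that none does.

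We show that the defect is at most $jr/(L\tau)$ after $j$ phases. In particular it stays at most $r$, as Lemma 5 requires. It is 0 at the start. In a phase of step $\Delta$, the number of targets that are not completely read is at most
$$2gF\cdot\frac{10L^{14}r}{F^2\Delta}=\frac{r}{L\tau\Delta}.$$
Each of them adds $\Delta/2$ to the new defect. A page that was already missing accounts for at most 2 missing pages at step $\Delta/2$, so its contribution does not grow. The defect thus increases by at most $r/(L\tau)$.

At the end $\Delta=g$, and the defect is the number of blank letters. Finally, if $\tau\ge\sqrt r$, then $F^2>10r$ and no site is ever given up. ∎

We can now answer the question of the introduction. Let $\mathrm{err}(T)$ be the least $e$ such that some Learner with $T$ queries gets within edit distance $e$ of a uniformly random centre of length $n$, with probability at least $1/2$, against every Oracle.

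**Corollary 1.** *Let $|\Sigma|=2$, $r\le p(n)$, and $n$ large. There is a constant $c$ such that:*

1. *if $\log^cn\le T\le\min(n,\sqrt r)/\log^cn$, then $\mathrm{err}(T)$ is within a factor $\log^cn$ of $\min(n,r/T)$;*
2. *if $T\ge(1+\min(n,\sqrt r))\log^cn$, then $\mathrm{err}(T)=0$.*

*Proof.* For the upper bounds, apply Theo. 2 with $\tau=\Theta(T/\log^{52}n)$ and fill the blanks arbitrarily. The lower bound is Theo. 1 with $q=2$. ∎

## 6 Discussion and Conclusion

We have determined, up to polylogarithmic factors, how well a given number of corrections locates the centre of a typical binary ball. In both proofs, the radius acts as a budget for concealment: keeping one letter secret for $T$ queries takes about $T$ units of it. The Oracle can therefore protect about $r/T$ letters, until they are few enough to be read one at a time.

A first limitation is that our bounds are asymptotic. We made no attempt to reduce the exponent 52, and the constant in Lemma 2 is enormous. A simpler sieve would be needed before any experiment with a human expert.

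A second concerns larger alphabets. For $q\ge3$, and ignoring logarithms, our bounds on the error are $r/T^{q-1}$ from below and $r/T$ from above, in their respective ranges. A version of Prop. 2 for typical strings $u$, with a common point of length about $\ell^2$, would close this gap.

Finally, Theo. 2 says nothing about atypical centres, and our sieve relies on a difference of one edit operation between placements. We do not know whether the same trade-off holds for the approximate Oracle of [1].
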